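# Finding the Homology of Decision Boundaries with Too Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning has been proposed as a cheap way to approximate the persistent homology of a decision boundary that one would compute from fully labeled data. We ask whether the labels it skips are merely unnecessary or actually harmful. For the locally scaled labeled Vietoris–Rips complex, the estimator used in this line of work, they are harmful. Take $n$ random points in $\mathbb R^d$, a smooth boundary, and a fixed number $k$ of neighbors for local scaling. With high probability, the fully labeled complex has the wrong Betti numbers at every scale. Now keep only the $L$ points closest to the opposite class. The complex has the homotopy type of the boundary on an interval of scales if
$$n^{1-1/d}(\log n)^{1/d}\ll L\ll n^{1-\theta},\qquad \theta=\frac{d-1}{2d(2kd-d+1)},$$
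and it fails at every scale if $L\gg n^{1-\theta}$. Persistence does not repair the failure: with all labels, the fundamental class of a convex boundary is born and dies at scales that both tend to $2$. The cause is a hyperbolic geometry hidden in the local scaling.

## 1 Introduction

Homological summaries of a decision boundary are used to compare datasets with pretrained classifiers [1, 2]. Because labels are costly, Li, Dasarathy, Ramamurthy and Berisha [1] query them only near the boundary. They then build the locally scaled labeled Vietoris–Rips (LS-LVR) complex of [2], and measure its persistence diagram against that of the fully labeled dataset, which serves as ground truth.

This comparison presumes that more labels give a better complex. In this paper we show that the presumption fails, and we determine where. Beyond a certain number of labels the estimator is wrong at every scale, even though every label is correct.

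The guarantees in [1, 2] concern a different object, the labeled Čech complex. They rest on the sampling theorem of [3], whose constants were later made tight [4]. The scaling in the LS-LVR complex comes from the label-blind construction of Berry and Sauer [5], who conjectured that their version recovers homology. Hickok [6] proved that a density-scaled Čech complex does so on a growing range of scales. These results do not cover scales measured to the *opposite class*, which mostly record distance to the boundary rather than density.

We borrow several techniques: deleting dominated vertices [7], contracting Rips-type complexes toward a center [8, 9, 10], Rips's contraction of complexes on hyperbolic spaces [11], and locating thresholds through small isolated components [12]. Expressions like our edge weight also appear in the theory of hyperbolic-type metrics [13].

The paper makes two contributions.

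- We find the order of the largest useful number of labels, $n^{1-\theta}$. Below this ceiling we identify the first scale at which the complex is correct and the limit of its rescaled diagram. Above it, no scale is correct.
- We show that $2$ is a critical scale for the fully labeled complex. The birth time of the fundamental class tends to $2$ if $k\ll\log n$ and to $0$ if $k\gg\log n$. For convex boundaries, its death time tends to $2$ in both cases.

## 2 Preliminaries

This section fixes the model and recalls the complex. Homology has coefficients in $\mathbb Z/2$, balls $B(x,r)$ are open, and "w.h.p." means with probability tending to $1$ as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

### 2.1 The Boundary and the Sample

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a convex body. As in the analysis of [1], each point carries its Bayes label. Class $1$ occupies a compact domain $A\subset\mathcal X$, with boundary $\mathcal M$. Write $h(x)=\operatorname{dist}(x,\mathcal M)$.

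**Assumption 1.** $\mathcal M$ is a nonempty $C^2$ hypersurface of reach at least $\tau$, and $\mathrm{Tub}_\tau(\mathcal M)=\{h<\tau\}$ is contained in $\mathcal X$.

The nearest-point map $\pi:\mathrm{Tub}_\tau(\mathcal M)\to\mathcal M$ is then continuous. If $\nu$ is a unit normal at $m\in\mathcal M$ and $r\le\tau$, then $h(m\pm r\nu)=r$, and the two *tangent balls* $B(m\pm r\nu,r)$ lie in opposite classes.

**Assumption 2.** The dataset $\mathcal D$ consists of $n$ i.i.d. points whose density on $\mathcal X$ lies between two positive constants.

Let $1\le k=o(n)$ and put $s=C_0((k+\log n)/n)^{1/d}$. For a large constant $C_0$, a Chernoff bound over a net shows that w.h.p.
$$\text{every ball of radius } s \text{ centered in }\mathcal X\text{ contains at least }k\text{ sample points.}\tag{1}$$
All deterministic statements below assume (1) and that $n$ is large.

### 2.2 The Locally Scaled Labeled Vietoris–Rips Complex

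For a bipartite graph $G$, let $K(G)$ be the clique complex on the non-isolated vertices of $G$, where two vertices are joined if they are adjacent in $G$ or have a common neighbor. Isolated points are ignored, as in the Betti numbers of [2].

**Definition 1** ([1, 2]). For $x\in V\subseteq\mathcal D$, let $\rho(x)$ be the distance from $x$ to its $k$-th nearest point of the opposite class in $V$. The graph $G_\kappa(V)$ joins points $x,y$ of opposite classes when
$$q(x,y):=\frac{|x-y|}{\sqrt{\rho(x)\rho(y)}}\le\kappa .$$
The *LS-LVR complex* is $K_\kappa(V)=K(G_\kappa(V))$. Its degree-$j$ persistence diagram is $\mathrm{PD}_j(V)$.

The *cut-boundary* $V_\gamma$ is the set of sample points within distance $\gamma$ of a sample point of the opposite class. Write $G_\kappa[W]$ for the subgraph of $G_\kappa(\mathcal D)$ induced on $W$.

**Lemma 1.** *With $\rho$ computed in $\mathcal D$:*

*(a) $h\le\rho\le h+2s$.*

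*(b) $\mathcal D\cap\{h\le\gamma-2s\}\subseteq V_\gamma\subseteq\{h\le\gamma\}$.*

*(c) If $\gamma\ge4s$ and $V_\gamma\subseteq V\subseteq\mathcal D$, then $\rho$ is the same in $V$ as in $\mathcal D$, so $G_\kappa(V)=G_\kappa[V]$.*

*(d) If $\kappa<2$, every edge of $G_\kappa(\mathcal D)$ has length at most $4\kappa s/(2-\kappa)$.*

*Proof.* Points of opposite classes satisfy $|x-y|\ge h(x)+h(y)$. At a point of $\mathcal M$ nearest to $x$, the opposite tangent ball of radius $s$ contains $k$ sample points. These two facts give (a) and (b). They also show that the $k$ nearest opposite neighbors of any point have $h\le2s$, which gives (c). For (d), an edge satisfies $2|x-y|\le\kappa(\rho(x)+\rho(y))\le\kappa(|x-y|+4s)$. ∎

From now on $\rho$ is computed in $\mathcal D$. Part (a) suggests replacing $\rho$ by $h$, which exposes the geometry of the complex.

**Proposition 1.** *Let $x,y$ lie on opposite sides of a hyperplane, at distances $h,h'$ from it, and let $\bar y$ be the mirror image of $y$. If $d_{\mathbb H}$ is the hyperbolic metric of the half-space, then*
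$$\frac{|x-y|}{\sqrt{hh'}}=2\cosh\frac{d_{\mathbb H}(x,\bar y)}2 .$$

*Proof.* Combine $|x-y|^2=|x-\bar y|^2+4hh'$ with $\cosh d_{\mathbb H}(x,\bar y)=1+|x-\bar y|^2/(2hh')$. ∎

Below $\kappa=2$ the complex therefore lives in a thin layer around $\mathcal M$. Above $2$ it resembles a Rips complex of a hyperbolic space with $\mathcal M$ at infinity.

## 3 A Ceiling on the Number of Labels

### 3.1 The Estimator

We follow the two phases of [1].

**Label query phase:** The $S^2$ algorithm [14] is run on the $\gamma$-radius graph of $\mathcal D$ to find its cut-boundary, which is $V_\gamma$. We take this phase as given and discard the other points queried along the way. For $s\ll\gamma\le\tau$, the number of labels kept is w.h.p. of order $n\gamma$.

**Homology estimation phase:** The learner computes the filtration $K_\kappa(V_\gamma)$. A passive learner computes $K_\kappa(\mathcal D)$, which is the case $\gamma=\infty$.

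### 3.2 When Some Scale Is Correct

Call a complex *wrong* if its Betti numbers differ from those of $\mathcal M$. Let $\kappa^*$ be the least $\kappa\ge1$ at which $K_\kappa(\mathcal D)$ is connected, and put
$$b=2kd-d+1,\qquad \theta=\frac{d-1}{2db}.$$

**Theorem 1.** *Fix $k$ and let $\gamma=\gamma_n$ satisfy $\gamma/s\to\infty$. Under Assumptions 1 and 2, the following hold, with an absolute constant $c_0>0$.*

*(a) The scale $\kappa^*$ has order $n^\theta$. For each $\lambda>0$, with $c,C$ independent of $\lambda$,*
$$P(\kappa^*>\lambda n^\theta)\le C\lambda^{-2b}+o(1),\qquad P(\kappa^*\le\lambda n^\theta)\le e^{-c\lambda^{-2b}}+o(1).$$
*W.h.p., $K_\kappa(\mathcal D)$ is contractible for all $\kappa\ge\kappa^*$.*

*(b) If $\gamma n^\theta\to0$, then w.h.p. $K_\kappa(V_\gamma)$ is homotopy equivalent to $\mathcal M$ for every $\kappa$ in the nonempty interval $[\kappa^*,c_0\tau/\gamma]$, and is wrong for every $\kappa<\kappa^*$.*

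*(c) If $\gamma n^\theta\to\infty$, then w.h.p. $K_\kappa(V)$ is wrong for every $\kappa\ge0$ and every $V$ with $V_\gamma\subseteq V\subseteq\mathcal D$.*

**Remark 1.** Since $\theta<1/d$, the range in (b) is nonempty. In that range $\kappa=(n^\theta/\gamma)^{1/2}$ works without knowledge of $\tau$. The active complex becomes correct at exactly the scale at which the fully labeled complex becomes contractible.

**Remark 2.** A uniformly chosen subsample is again an i.i.d. sample. By (c), passive sampling therefore fails for every label budget that tends to infinity. The ceiling is a property of the estimator: a learner who holds all the labels can avoid it by discarding most of them.

The active diagram also has a limit. Take two copies of $\mathcal M$, join points of different copies at distance at most $t$, and apply $K(\cdot)$. Let $\mathrm{PD}_j(\mathcal M)$ be the diagram of this filtration in $t$, and let $d_B$ be the bottleneck distance.

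**Corollary 1.** *In the setting of Theorem 1(b), for every $j$,*
$$d_B\big(\gamma\,\mathrm{PD}_j(V_\gamma),\mathrm{PD}_j(\mathcal M)\big)=O_P(\gamma n^\theta+s/\gamma).$$
*On the other hand, w.h.p. $d_B\big(\mathrm{PD}_{d-1}(V_\gamma),\mathrm{PD}_{d-1}(\mathcal D)\big)\ge c_0\tau/(3\gamma)\to\infty$.*

The proofs are in Appendices A–C, and we outline them here. At large $\kappa$, a vertex is dominated by one slightly farther from $\mathcal M$, so the complex collapses onto its deepest points. If these have depth $\gamma$, they form an ordinary labeled Rips complex of radius about $\kappa\gamma$. That complex is correct while $\kappa\gamma$ is small and is a simplex once $\kappa\gamma$ is large.

The only obstruction to the collapse is a very tight group of $k$ points from each class. A group of diameter $vn^{-1/d}$ stays detached until $\kappa\approx v^{-1/2}$, and there are about $n^{(d-1)/d}v^b$ such groups. The last one attaches at $\kappa\approx n^\theta$. A correct scale exists when this happens before $\kappa\approx1/\gamma$.

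### 3.3 Persistence of the Fully Labeled Complex

A filtration can be wrong at every scale and still carry the true class for a long time. We now examine this possibility.

On a subcomplex whose simplices have convex hulls in $\mathrm{Tub}_\tau(\mathcal M)$, let $F$ be the affine map into $\mathbb R^d$ followed by $\pi$. A cycle in such a subcomplex *represents $\mathcal M$* if $F$ sends it to the fundamental class $[\mathcal M]\in H_{d-1}(\mathcal M)$. Let $\kappa_{\rm birth}$ be the least $\kappa$ at which $K_\kappa(\mathcal D)$ contains such a cycle. Let $\kappa_{\rm death}$ be the least $\kappa$ at which some such cycle is a boundary in $K_\kappa(\mathcal D)$.

**Theorem 2.** *Let $k=o(n)$ and let $R$ be the inradius of $A$. Under Assumptions 1 and 2:*

*(a) In probability, $\kappa_{\rm birth}\to2$ if $k/\log n\to0$, and $\kappa_{\rm birth}\to0$ if $k/\log n\to\infty$.*

*(b) $2-o_P(1)\le\kappa_{\rm death}\le\sqrt{R/\tau}+\sqrt{\tau/R}+o_P(1)$.*

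*(c) If $A$ is convex and $\mathcal X$ contains its $R$-neighborhood, then $\kappa_{\rm death}\to2$ in probability.*

**Remark 3.** For fixed $k$, the true class thus has bounded lifetime under full labeling, and vanishing lifetime in case (c). On the cut-boundary of Theorem 1(b), its lifetime tends to infinity.

## 4 A Stylized Example

We illustrate the results analytically. Let $\mathcal M$ be a circle well inside a square, and let $k=1$, so that $\theta=1/12$. The cut-boundary complex recovers the circle when the number $L$ of labels kept satisfies $\sqrt{n\log n}\ll L\ll n^{11/12}$. It fails at every scale when $L\gg n^{11/12}$.

With all $n$ labels, the birth and death times of the circle both tend to $2$. Taking $k\gg\log n$ separates them, but their limits are then $0$ and $2$ for every smooth convex curve well inside the square. In contrast, the limit in Corollary 1 scales with the curve.

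These conclusions are compatible with the agreement between active and passive diagrams observed in [1]. By Lemma 1, $K_\kappa(V_\gamma)=K_\kappa(\mathcal D)$ whenever $\kappa\le2\gamma/(\gamma+4s)$. A sweep that stops well below $2$, such as the range $[0.5,1.5]$ illustrated in [2], asymptotically sees no difference. Moreover, $\theta=1/76$ when $d=2$ and $k=5$, so the ceiling should not be read as a numerical prediction for small samples.

## 5 Conclusions

For the LS-LVR complex with fixed $k$, restricting to points near the boundary is necessary for consistency, and the allowed width has order $n^{-\theta}$. The fully labeled diagram is therefore not an asymptotically valid ground truth, whereas the rescaled cut-boundary diagram converges. Our results concern Bayes labels and the complex of Definition 1. They do not cover noisy labels or implementations that cap vertex degrees.

## Broader Impact

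Topological summaries have been suggested for matching datasets to models. Our results show that summaries of the same boundary can differ greatly according to which points were labeled. Such comparisons should use the same rule for selecting points on both sides.

## Appendices

Appendix A contains the deterministic collapsing arguments. Appendix B studies the tight groups of points that obstruct them. Appendix C proves Theorem 1 and Corollary 1, and Appendix D proves Theorem 2.

We use one probabilistic reduction. The restriction of $\mathcal D$ to a set of probability $\mu$ is within total variation distance $\mu$ of the Poisson process with the same mean measure [15]. For events determined inside a tube of width $o(1)$, we may therefore assume that the sample is Poisson.

## A Folding the Complex

A *fold* of a bipartite graph deletes a vertex $v$ whose neighborhood is contained in that of another vertex $v'$ on the same side.

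**Lemma A.1.** *After a fold, $K(G-v)$ is a deformation retract of $K(G)$.*

*Proof.* Assume that $v$ is not isolated, since otherwise nothing changes. The vertex $v'$ can replace $v$ as a neighbor or common neighbor, so $K(G-v)$ is the full subcomplex on the other vertices. In $K(G)$, the vertex $v'$ is joined to $v$ and to every other vertex joined to $v$. The link of $v$ is therefore a cone, and deleting $v$ is a strong collapse [7]. ∎

Put $\delta_\kappa=200s/\kappa^2$. Call an edge of $G_\kappa(\mathcal D)$ *low* if both endpoints have $\rho<\delta_\kappa$.

**Lemma A.2.** *Let $\kappa\ge15$ and $g\le\tau$. Suppose that $U\subseteq\mathcal D$ contains every sample point with $\rho\ge s$ and $h\le g-2s$, and that $G_\kappa[U]$ has no low edge. Then folds reduce $G_\kappa[U]$ to $G_\kappa[U\cap\{\rho>g-5s\}]$.*

*Proof.* We delete vertices in increasing order of $\rho$. Let $x$ be the next one, with $\rho(x)\le g-5s$, and let $\nu$ be the normal at $\pi(x)$ pointing toward $x$. By (1), there is a sample point
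$$x^*\in B\big(\pi(x)+(\rho(x)+2s)\nu,\ s\big).$$
It has the class of $x$ and satisfies $\rho(x)+s\le h(x^*)\le g-2s$. Hence it lies in $U$ and has not been deleted. Lemma 1(a) gives $|x-x^*|\le5s$.

Any remaining neighbor $y$ of $x$ has $\rho(y)\ge\max(\rho(x),\delta_\kappa)$, so $\kappa^2\rho(y)\ge100(\rho(x)+s)$. Therefore
$$\kappa\sqrt{\rho(y)}\Big(\sqrt{\rho(x^*)}-\sqrt{\rho(x)}\Big)\ge10\sqrt{\rho(x)+s}\cdot\frac{s}{2\sqrt{\rho(x)+s}}=5s .$$
By the triangle inequality, $y$ is adjacent to $x^*$. So deleting $x$ is a fold. ∎

To identify what remains, we use a variant of the reconstruction arguments of [8, 10].

**Lemma A.3.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $0<t\le\varepsilon\tau$, and let $G$ be a finite bipartite graph each of whose sides is within Hausdorff distance $\varepsilon t$ of $\mathcal M$. Suppose that vertices on opposite sides are adjacent when their distance is at most $(1-\varepsilon)t$, and nonadjacent when it exceeds $(1+\varepsilon)t$. Then $F:K(G)\to\mathcal M$ is a homotopy equivalence.*

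*Proof.* Rescale so that $t=1$. For $m,m'\in\mathcal M$ and $\nu$ a unit normal at $m$, we have $|\langle m'-m,\nu\rangle|\le|m'-m|^2/(2\tau)$ [16, Theorem 4.18]. Consequently, if a set of diameter at most $10$ lies within $\varepsilon$ of $\mathcal M$, its convex hull lies within $O(\varepsilon)$ of $\mathcal M$.

For a simplex $\sigma$, let $U_\sigma$ be the closed $2$-neighborhood of its convex hull. Let $L_\sigma$ be the result of applying $K(\cdot)$ to the subgraph induced on the vertices in $U_\sigma$. Then $L_\sigma$ contains $\sigma$ and increases with $\sigma$. We claim that it is contractible.

Choose $p\in\mathcal M$ within $\varepsilon$ of a vertex of $\sigma$, so that $B(p,1)\subset U_\sigma\subset B(p,5)$. Let $x$ be a remaining vertex farthest from $p$, and suppose that $|x-p|\ge1/4$. Put $x'=x+(p-x)/50$. Each remaining neighbor $y$ of $x$ satisfies $2\langle y-x,p-x\rangle\ge|y-x|^2$, and hence
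$$|x'-y|^2\le\tfrac{49}{50}(1+\varepsilon)^2+\tfrac1{100}.$$
There is a vertex $x^*$ on the side of $x$ within $O(\varepsilon)$ of $x'$. For small $\varepsilon$, it lies in $B(x',1/50)\subset U_\sigma$, is closer to $p$ than $x$, and is adjacent to every such $y$. So $x$ can be folded. The process ends with the vertices in $B(p,1/4)$. They include both sides and span a simplex, which proves the claim.

Define $\Phi:\mathcal M\to K(G)$ by giving each vertex $x$ on one fixed side a barycentric weight proportional to $(1/4-|x-m|)_+$. The vertices of positive weight have a common neighbor within $\varepsilon$ of $m$, so $\Phi$ is well defined and continuous. Projecting a straight-line homotopy gives $F\Phi\simeq\mathrm{id}$.

Both $\Phi F$ and the identity send each $\sigma$ into $L_\sigma$. Two maps carried by an increasing family of contractible subcomplexes are homotopic [17, Lemma 10.1]. Thus $\Phi F\simeq\mathrm{id}$. ∎

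## B Tight Clusters

Here $k$ is fixed and $\gamma/s\to\infty$. Put
$$\ell=n^{-1/d},\qquad N=n\ell,\qquad \kappa_0=\frac{n^\theta}{\log n},\qquad u=\frac{4\delta_{\kappa_0}}{\ell},\qquad r=u^{1/8}\ell .$$
Then $n^{2b\theta}=N$, the number $u$ tends to $0$ polynomially in $n$, and $Nu^b$ is at most a power of $\log n$.

Call a set of sample points *mixed* if it contains both classes. A mixed set of diameter at most $v\ell$ lies within $v\ell$ of $\mathcal M$. Placing one point in this tube and the others near it gives
$$\mathbb E\,\#\{\text{mixed }j\text{-point sets of diameter}\le v\ell\}\le CNv^{(j-1)d+1}.\tag{2}$$
A *cluster* consists of $k$ sample points from each class, so its exponent in (2) is $b$. A cluster is *small* if its diameter is at most $u\ell$.

**Lemma B.1.** *W.h.p. the following hold.*

*(i) No other sample point lies within $r$ of a small cluster.*

*(ii) In a small cluster, the lengths of any two distinct pairs differ by more than $u^{3/2}\ell$.*

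*(iii) No two disjoint mixed $(k+1)$-point sets of diameter at most $u\ell$ lie within $s$ of each other.*

*Proof.* We count violations as in (2). In (i), the extra point contributes a factor $Cu^{d/8}$. In (ii), a point belonging to only one of the two pairs is confined to a spherical shell, which contributes a factor $Cu^{1/2}$. In (iii), the expected count is at most $CNu^{kd+1}(ns^d)u^{kd}\le CNu^{b+d}\log n$. Each count is thus at most a power of $\log n$ times a positive power of $u$. ∎

We work on this event. By (i), small clusters are disjoint, and for $x$ in a small cluster $Z$, $\rho(x)$ is the largest distance from $x$ to an opposite point of $Z$. Hence $Z$ induces a complete bipartite graph for every $\kappa\ge1$.

Call $Z$ *detached at $\kappa$* if no edge of $G_\kappa(\mathcal D)$ leaves it. Let $J(\kappa)$ be the number of detached small clusters. It is nonincreasing in $\kappa$.

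**Proposition B.2.** *Let $g=\min(\gamma,\tau)$. W.h.p. the following holds for all $\kappa\ge\kappa_0$ and all $V_\gamma\subseteq V\subseteq\mathcal D$. The complex $K_\kappa(V)$ is the disjoint union of $J(\kappa)$ simplices and a complex that deformation retracts to $K(G_\kappa[W])$, where $W=V\cap\{\rho>g-5s\}$.*

*Proof.* All small clusters lie in $V$. The detached ones give $J(\kappa)$ simplices, and we set them aside.

*Step 1: locating the low edges.* Let $xy$ be low. Let $S_x$ consist of $x$ and its $k$ nearest opposite points, and define $S_y$ likewise. These sets have diameter at most $2\delta_\kappa$, and $|x-y|\le\kappa\delta_\kappa\le s$. By (iii) they intersect, so their union has diameter at most $4\delta_\kappa$. It contains the cluster $(S_x\setminus\{x\})\cup(S_y\setminus\{y\})$, and by (i) this cluster contains $x$ and $y$.

It remains to treat each non-detached cluster $Z$ of diameter at most $4\delta_\kappa$.

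*Step 2: folding $Z$ to two points.* Let $y,y'\in Z$ be distinct points of the same class with $\rho(y')\ge\rho(y)$. By (ii), $\rho(y')/\rho(y)\ge1+u^{1/2}$. By (i), $|x-y'|/|x-y|\le1+u^{7/8}$ for every sample point $x\notin Z$. So $q(x,y')\le q(x,y)$ for all opposite $x\notin Z$, and $y$ can be folded. This leaves one point of each class, $x_Z$ and $y_Z$, which retain all the outside neighbors of $Z$.

*Step 3: folding to one point.* Let $w\notin Z$ be adjacent to $z\in Z$. Since $Z$ contains $k$ points opposite to $w$, we have $\rho(w)\le2|w-z|$. Adjacency gives $|w-z|^2\le800s\,\rho(w)$. Hence
$$|w-z|\le1600s,\qquad \rho(w)\ge\frac{r^2}{800s}>u\ell .$$
So $w$ lies in $V$ and belongs to no small cluster. Any two such outside neighbors of opposite classes are adjacent, because for them
$$q\le Cs^2/r^2\le Cu^{-1/4}(\log n)^{2/d}\le u^{-1/2}\le\kappa_0 .$$
As $Z$ is not detached, one of its two remaining points, say $y_Z$, has an outside neighbor $w$. Then $w$ is adjacent to every neighbor of $x_Z$, so $x_Z$ can be folded.

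No low edge remains, and every point removed has $\rho\le u\ell<s$. Lemmas A.1 and A.2 finish the proof. ∎

**Lemma B.3.** *For fixed $\lambda>0$,*
$$P(J(\lambda n^\theta)>0)\le C\lambda^{-2b}+o(1),\qquad P(J(\lambda n^\theta)=0)\le e^{-c\lambda^{-2b}}+o(1).$$
*If $\kappa_0\le\kappa=o(n^\theta)$, then $J(\kappa)\to\infty$ in probability.*

*Proof. Upper bound on $J$.* Let $\kappa=\lambda n^\theta$, and let $Z$ be a small cluster of diameter $\Delta$. An endpoint $z$ of its longest pair of opposite points has $\rho(z)\ge\Delta/2$. Put $a=\kappa^2\Delta/32$, so that $\Delta\le a=o(1)$, and let $\nu$ be the normal at $\pi(z)$ pointing toward $z$.

A sample point $w\in B(\pi(z)-2a\nu,a)$ lies outside $Z$ and satisfies $\rho(w)\ge a$ and $|w-z|\le4a$. It is therefore adjacent to $z$. So this ball is empty if $Z$ is detached. Given $Z$, the ball is empty with probability at most $e^{-cna^d}$. Summing (2) over dyadic diameters gives
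$$P(J(\kappa)>0)\le o(1)+\sum_{v\in2^{\mathbb Z}}CNv^be^{-c(\kappa^2v)^d}\le o(1)+CN\kappa^{-2b}.$$

*Lower bound on $J$.* Let $Z$ be any cluster, let $z\in Z$, and let $w$ be an opposite point with $|w-z|\ge\operatorname{diam}Z$. Then $\rho(z)\le\operatorname{diam}Z$ and $\rho(w)\le2|w-z|$, so
$$q(w,z)^2\ge\frac{|w-z|}{2\operatorname{diam}Z}.\tag{3}$$

Pass to the Poisson model and choose at least $cN$ disjoint balls $B(m_i,\ell)$ centered on $\mathcal M$. For $\kappa\ge\kappa_0$, put $a=\ell/(64\kappa^2)$. In $\mathcal M\cap B(m_i,\ell/2)$, choose at least $c(\ell/a)^{d-1}$ points at mutual distances at least $4a$.

For each chosen point, consider the event that both tangent balls of radius $a$ contain exactly $k$ sample points and $B(m_i,\ell)$ contains no others. For fixed $i$ these events are disjoint, and each has probability at least $c(a/\ell)^{2kd}$. Their union thus has probability at least $c\kappa^{-2b}$, independently for different $i$.

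Each success gives a small cluster of diameter at most $4a$, at distance at least $\ell/4$ from all other points. By (3) it is detached at $\kappa$. The number of successes dominates a binomial variable of mean at least $cN\kappa^{-2b}=c(n^\theta/\kappa)^{2b}$, which proves the remaining claims. ∎

**Lemma B.4.** *If $\kappa_0\le\bar\kappa=o(n^\theta)$, then w.h.p. $K_\kappa(V)$ is wrong for all $\kappa\le\bar\kappa$ and all $V_\gamma\subseteq V\subseteq\mathcal D$.*

*Proof.* For $1\le\kappa\le\bar\kappa$ there are at least $J(\bar\kappa)\to\infty$ components. If $k=1$, then $q\ge1$ and the complex is empty for $\kappa<1$. So let $k\ge2$, and put $\kappa_1=(\log n/N)^{1/(d+1)}$.

Suppose that $\kappa\le\kappa_1$. By Lemma 1(d), two edges with a common vertex give a mixed triple of diameter at most $8\kappa_1s$. By (2), the expected number of these is at most $CN(\kappa_1s/\ell)^{2d+1}\to0$. So w.h.p. the complex is a disjoint union of edges, whereas $H_{d-1}(\mathcal M)\ne0$.

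For $\kappa_1\le\kappa\le1$, we modify the preceding construction. Put $a=\ell/128$ and $a'=a\kappa_1/2$. Choose at least $c\kappa_1^{-(d-1)}$ points $m\in\mathcal M\cap B(m_i,a)$ at mutual distances at least $4a'$. For each $m$, consider the event that the sample in $B(m_i,\ell)$ consists of

- one point in each tangent ball of radius $a'$ at $m$, and
- $k-1$ points in each of the balls $B(m_i\pm3a\nu,a)$, where $\nu$ is normal at $m_i$.

These events are disjoint, and their union has probability at least $c\kappa_1^{d+1}$. The number of successful indices $i$ therefore tends to infinity in probability.

Each success gives a cluster in $V_\gamma$ of diameter at most $\ell/16$. By (3), no edge leaves it at scale $1$. Its two points near $m$ have $\rho\ge2a$ and distance at most $4a'$, so they are adjacent at scale $\kappa_1$. Each success thus contributes a component throughout $[\kappa_1,1]$. ∎

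## C Proof of the Ceiling

*Proof of Theorem 1.* Let $g$ and $W$ be as in Proposition B.2. For each $m\in\mathcal M$, the sample points in the balls $B(m\pm(g-3s)\nu,s)$ belong to $W$. So $W$ contains points of both classes within $g$ of $m$. Also $\rho\ge g/2$ on $W$. Hence
$$K(G_\kappa[W])\text{ is a simplex when }\kappa\ge2\operatorname{diam}(\mathcal X)/g.\tag{4}$$

(a) Apply Proposition B.2 and (4) with $\gamma=\infty$. W.h.p., $K_\kappa(\mathcal D)$ has $J(\kappa)+1$ components, all contractible, for every $\kappa\ge\kappa_0$. It is disconnected for $1\le\kappa\le\kappa_0$, because $J(\kappa_0)\to\infty$. Therefore $\kappa^*>\kappa_0$, and for $\kappa\ge\kappa_0$ we have $\kappa\ge\kappa^*$ exactly when $J(\kappa)=0$. Now apply Lemma B.3.

(b) Here $V=V_\gamma$ and $g=\gamma$. Each class of $W$ is within Hausdorff distance $\gamma$ of $\mathcal M$, and $\gamma-5s<\rho\le\gamma+2s$ on $W$. Let $c_0$ be the constant of Lemma A.3. That lemma applies with $t=\kappa\gamma$ for all $\kappa_0\le\kappa\le c_0\tau/\gamma$. In this range,
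$$K_\kappa(V_\gamma)\simeq\mathcal M\sqcup\{J(\kappa)\text{ points}\}.$$
By (a), the range contains $\kappa^*$ w.h.p. Lemma B.4 covers $\kappa\le\kappa_0$.

(c) Put $\bar\kappa=\max(\kappa_0,2\operatorname{diam}(\mathcal X)/g)$, which is $o(n^\theta)$. Lemma B.4 covers $\kappa\le\bar\kappa$. For larger $\kappa$, Proposition B.2 and (4) show that every component of $K_\kappa(V)$ is contractible, whereas $H_{d-1}(\mathcal M)\ne0$. ∎

*Proof of Corollary 1.* Index the sample filtrations by $t=\kappa\gamma$, and let them be empty for $t<0$. The set $W$ does not depend on $t$, and the inclusion $K(G_{t/\gamma}[W])\subseteq K_{t/\gamma}(V_\gamma)$ is a homotopy equivalence for all $t\ge\gamma\kappa^*$. The two homology modules are therefore $\gamma\kappa^*$-interleaved.

Relate $x\in W$ to each point $m$ with $|x-m|\le\gamma$ in the copy of $\mathcal M$ corresponding to its class. This is a correspondence. If opposite points $x,y$ are related to $m,m'$, then
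$$\big|\gamma q(x,y)-|m-m'|\big|\le\eta:=C(\gamma+s/\gamma).$$
Choosing related points in each direction gives simplicial maps that shift $t$ by $\eta$.

Let $\psi$ be either composite. If $xy$ is an edge of the bipartite graph at time $t$, then each of $x,\psi x$ is adjacent to each of $y,\psi y$ at time $t+2\eta$. So $\psi$ is contiguous to the inclusion, and the modules are $\eta$-interleaved.

The same argument with finite nets shows that the structure maps of the module of $\mathcal M$ have finite rank. For such modules, an $\eta$-interleaving bounds the bottleneck distance by $\eta$. We refer to [18] for this theorem and for the correspondence method. Theorem 1(a) now gives the first claim.

The equivalences $F$ of Lemma A.3 commute with inclusions. So $\mathrm{PD}_{d-1}(V_\gamma)$ has a bar containing $[\kappa^*,c_0\tau/\gamma]$, while every bar of $\mathrm{PD}_{d-1}(\mathcal D)$ ends by $\kappa^*$. The distance between them is at least $(c_0\tau/\gamma-\kappa^*)/2$, which gives the second claim. ∎

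## D Birth and Death of the Fundamental Class

*Proof of Theorem 2.*

*Lower bound on the death time.* For fixed $\kappa<2$, Lemma 1(d) places all of $K_\kappa(\mathcal D)$ within $o(1)$ of $\mathcal M$. Then $F$ is defined on the whole complex, so no boundary represents $\mathcal M$.

*Upper bounds.* Let $A'=A\cap\{h\ge\tau/2\}$. This is a compact manifold, and $\pi$ maps $\partial A'$ homeomorphically onto $\mathcal M$. For $v\in A'$, define $\Phi(v)$ by giving each sample point $x$ a weight proportional to $(s-|x-v|)_+$.

Write $v=m+h(v)\nu$, where $m$ is a nearest point of $\mathcal M$, and put $a=\min(h(v),\tau)$. In case (c), put $a=h(v)$ instead. Either way, $m-a\nu$ is a class-$0$ point of $\mathcal X$ at distance $a$ from $\mathcal M$. Choose a sample point $y$ within $s$ of it. Every $x$ of positive weight satisfies
$$q(x,y)\le\frac{h(v)+a+2s}{\sqrt{(h(v)-s)(a-s)}}=\sqrt{\frac{h(v)}a}+\sqrt{\frac a{h(v)}}+o(1),$$
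uniformly in $v$. At such scales, $y$ is a common neighbor of these points, so they span a simplex.

On $\partial A'$ the bound is $2+o(1)$, and $F\Phi$ is homotopic to $\pi$. Hence $\Phi_*[\partial A']$ gives a cycle representing $\mathcal M$, and $\kappa_{\rm birth}\le2+o(1)$. This cycle bounds once $\Phi$ is defined on all of $A'$. That proves (b) and (c).

*Birth when $k\gg\log n$.* By Chernoff bounds, w.h.p. every ball of radius $c(k/n)^{1/d}$ contains fewer than $k$ sample points, so $\rho\ge c(k/n)^{1/d}$. Also w.h.p., every ball of radius $s'=C(\log n/n)^{1/d}$ centered in $\mathcal X$ contains a sample point.

The class-$0$ points within $3s'$ of any $m\in\mathcal M$ therefore form a nonempty set with a common neighbor at scale $O((\log n/k)^{1/d})$. The weights $(3s'-|x-m|)_+$ define a map $\Phi$ from $\mathcal M$ into the complex with $F\Phi\simeq\mathrm{id}$. So $\kappa_{\rm birth}\to0$.

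*Birth when $k\ll\log n$.* Fix $\kappa<2$, and choose $\varepsilon\in(0,1/2)$ with $2/(1+20\varepsilon)>\kappa$. Call $m\in\mathcal M\setminus\mathcal D$ a *pinch* if
$$\rho(x)\le h(x)+\varepsilon|x-m|\qquad\text{for all }x\in\mathcal D.\tag{5}$$

We first show that a pinch prevents birth. If an edge $xy$ had $|x-y|\ge\frac1{10}\max(|x-m|,|y-m|)$, then (5) would give $\rho(x)+\rho(y)\le(1+20\varepsilon)|x-y|$, and so $q(x,y)>\kappa$. Hence every edge $xy$ has $|x-y|<|x-m|/9$.

Let $x$ be a vertex of a simplex $\sigma$, and put $D=|x-m|$. Then $h(x)<D/9$, and every vertex of $\sigma$ lies within $D/9+10D/81<D/4$ of $x$. Each $z$ in the convex hull of $\sigma$ thus satisfies $h(z)<D/2<|z-m|$, so $\pi(z)\ne m$. Since $F$ misses $m$, no cycle represents $\mathcal M$.

It remains to find a pinch, and we use the Poisson model. Put $a=(\alpha\log n/n)^{1/d}$, with $\alpha>0$ so small that any ball of radius $a$ is empty with probability at least $n^{-1/4}$. Since $s=O(a)$, there is a constant $\Lambda\ge1$ with $\Lambda a\ge2s/\varepsilon$. Put $\eta=\varepsilon^2/16$.

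Given $m\in\mathcal M$, call $m'\in\mathcal M$ *admissible* if $\varepsilon a/3\le|m'-m|\le2\Lambda a$. Let $S$ be the union of the tangent balls of radius $\eta a$ at all admissible points. Consider the event that

- $B(m,a)\setminus S$ contains no sample point, and
- each of these tangent balls contains at least $k$ sample points.

The two conditions are independent. The second has probability tending to $1$: each tangent ball contains one of a bounded number of grid cubes, and each cube has expected count at least $c\log n\gg k$. The event therefore has probability at least $n^{-1/4}/2$.

The event depends only on $B(m,3\Lambda a)$, and there are at least $ca^{-(d-1)}\gg n^{1/4}$ disjoint such balls centered on $\mathcal M$. So w.h.p. it occurs for some $m$. We verify (5) for this $m$ and a sample point $x$ with $D=|x-m|$.

- If $D<a$, then $x\in S$. So $D\ge\varepsilon a/4$ and $\rho(x)\le4\eta a\le\varepsilon D$.
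- If $a\le D\le\Lambda a$, some admissible point lies within $2\varepsilon a/3$ of $\pi(x)$. So $\rho(x)\le h(x)+2\varepsilon a/3+2\eta a\le h(x)+\varepsilon D$.
- If $D>\Lambda a$, then (5) follows from Lemma 1(a).

Thus $\kappa_{\rm birth}>\kappa$ w.h.p. Together with the upper bound, this proves (a). ∎
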